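\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal rate exponents for the skew true INAR(1) process with application to symmetry testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skew true INAR(1) process is the difference between two latent geometric count processes with means $\mu_1$, $\mu_2$ and thinning parameter $\alpha$. Its usual estimators converge at the rate $n^{-1/2}$, and we determine how far this can be improved. Up to factors $n^{\eps}$, and uniformly on compact parameter sets, we find the local minimax rates for the three parameters, for the mean and for testing symmetry. No single parameter can be estimated faster than $n^{-1/2}$, but the mean $\mu_1-\mu_2$ can. If $\mu_1=\mu_2=\alpha/(1-\alpha)$ and $\alpha^3+\alpha^2>1$, its exponent is $\kappa=1-\log(1/\alpha)/\lambda$, where $\lambda=\arccosh\{(1+\alpha)/(2\alpha)\}$. This exceeds $1/2$ and tends to $1$ with $\alpha$. At every other point the exponent is $1/2$, and we obtain the whole transition between the two regimes. One minimum Hellinger distance estimator attains all the exponents. For testing one of the exceptional points against an increase of $\mu_1$, the detection threshold is $n^{-\kappa}\exp\{-(1+o(1))(\log\log n)^2/(4\lambda)\}$.
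\end{abstract}

\section{Introduction}

A convenient way of building a time series on $\mathbb Z$ is to subtract two independent count series. \citet{free10} did this with Poisson INAR(1) processes. \citet{bb13} used the geometric NGINAR(1) processes of \citet{ristic09} and obtained the skew true INAR(1) process, or STINAR(1), whose marginals are skew discrete Laplace. Its parameters satisfy
\begin{equation}\label{constraint}
0<\alpha\leq\min\{\mu_1/(1+\mu_1),\ \mu_2/(1+\mu_2)\}.
\end{equation}
They proposed root-$n$ estimators of $\alpha$, $\mu_1$, $\mu_2$ and the mean $\mu=\mu_1-\mu_2$, together with a test of the symmetry hypothesis $\mu=0$. Related models were studied by \citet{nastic16}, \citet{djor17} and \citet{pirk23}. Rates faster than $n^{-1/2}$ are known for nearly unstable INAR(1) models \citep{drost09}, but we know of no such result for the STINAR(1) or NGINAR(1) process with fixed $\alpha<1$.

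Near the boundary of (\ref{constraint}), the latent innovations are mixtures in which the component with the heavier tail is rare. For independent observations, such mixtures are well understood. Detection boundaries go back to \citet{ing97} and \citet{dj04}, and \citet{cjl07} treated estimation of the mixing proportion. \citet{cw14} and \citet{kot21} derived general boundaries from the Hellinger distance, while \citet{lcm09} and \citet{bmx24} studied the effects of infinite Fisher information. These are the closest works to ours, and the principle that a heavy-tailed likelihood ratio allows detection below $n^{-1/2}$ comes from this literature. Dependence is harder: \citet{hj10} treated correlated Gaussian noise, and \citet{kot21} lists correlated observations as an open direction because the Hellinger distance no longer tensorizes. In our case the noise is neither independent nor Gaussian, and its size is governed by an unobserved process.

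Here we find the optimal rate exponents for the STINAR(1) process over the whole region (\ref{constraint}). The main results are listed below. The first two hold uniformly on compact parameter sets, up to a factor $n^\eps$ with $\eps>0$ arbitrary.
\begin{itemize}
\item {\it Matching lower and upper bounds.} The slack in each inequality of (\ref{constraint}) has an explicit optimal rate between $n^{-1/2}$ and $n^{-1}$, attained with all parameters unknown (Propositions \ref{lower} and \ref{upper}).
\item {\it A faster estimator of the mean.} The optimal rates for the mean and for testing symmetry follow (Proposition \ref{mean}). At a fixed point the exponent exceeds $1/2$ exactly when $\mu_1=\mu_2=\alpha/(1-\alpha)$ and $\alpha>0.7548\ldots$, the reciprocal of the plastic number. A polynomial gain persists uniformly on $n^{-1/2}$-neighbourhoods of such a point, so this is not superefficiency of the Hodges type.
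\item {\it The second-order term.} For testing such a point against an increase of $\mu_1$, we also find the next term of the threshold. It is smaller than every negative power of $\log n$ (Proposition \ref{second}).
\end{itemize}
The results are asymptotic and use the geometric tails of the model. We make no claim about small samples or robustness.

Section \ref{model} describes the process and defines the exponents. Section \ref{jumps} proves the lower bound, and Section \ref{estimation} constructs an estimator that attains it. The second-order term is obtained in Section \ref{secondorder}. Section \ref{application} applies the results to the mean and to the symmetry test.

\section{STINAR(1) process and its boundary}\label{model}

Let $\Geo(m)$ be the geometric law on $\{0,1,\ldots\}$ with mean $m$, and let $\alpha\ast h$ be a sum of $h$ independent $\Geo(\alpha)$ variables. We measure the slack in (\ref{constraint}) by $\delta_i=1-\alpha(1+\mu_i)/\mu_i$. Then $\mu_i=\alpha/(1-\alpha-\delta_i)$, and the parameter space becomes
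$$\Theta=\{\theta=(\alpha,\delta_1,\delta_2):\ 0<\alpha<1,\ 0\leq\delta_1,\delta_2<1-\alpha\}.$$

\begin{definition}(STINAR(1) process)
Let $X$ and $Y$ be independent stationary solutions of
\begin{equation}\label{rec}
X_t=\alpha\ast X_{t-1}+\xi_t+B_tG_t,\qquad Y_t=\alpha\ast Y_{t-1}+\xi'_t+B'_tG'_t,\qquad t\in\mathbb Z.
\end{equation}
Here $\xi_t,\xi'_t\sim\Geo(\alpha)$, $G_t\sim\Geo(\mu_1)$, $G'_t\sim\Geo(\mu_2)$, and $B_t,B'_t$ are Bernoulli with means $\delta_1,\delta_2$. All these variables and all counting variables are independent. We observe $Z_t=X_t-Y_t$ for $1\leq t\leq n$, and denote the law of the sample by $P^{(n)}_\theta$.
\end{definition}

The innovation of $X$ has generating function
$$\frac{1+\alpha(1+\mu_1)(1-s)}{[1+\alpha(1-s)][1+\mu_1(1-s)]},$$
so $X$ is the NGINAR(1) process. We read $Z=X-Y$ as an identity between processes, as \citet{bb13} do when computing joint moments. We use the Markov property of $(X,Y)$ but never assume it for $Z$.

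Both $X$ and $Y$ are subcritical branching processes with immigration, and hence sums of independent families founded by the immigrants. We call $\zeta_t=B_tG_t$ and $\zeta'_t=B'_tG'_t$ the {\it shocks}. Put
$$a=\log(1+1/\alpha),\qquad b=\log(1/\alpha),\qquad \psi(s)=-\log(1+\alpha-\alpha e^s),\quad s<a.$$
The function $\psi$ is the cumulant generating function of $\Geo(\alpha)$. It is increasing and strictly convex, with $\psi(0)=0$, $\psi(b)=b$, $\psi'(0)=\alpha$ and $\psi'(b)=1/\alpha$.

\begin{definition}(Exponents)
Let $v=\log(1+1/\mu_2)\in(0,b]$. Define $u\in[b,a)$ and $\lambda\in(0,a)$ by
\begin{equation}\label{ulambda}
\psi(u)+\psi(v)=u+v=\psi(\lambda)+\psi(-\lambda).
\end{equation}
Set $\kappa_1(\theta)=\max\{1/2,\ 1-b/\lambda\}$, and define $\kappa_2(\theta)$ in the same way with $\mu_1$ in place of $\mu_2$. Finally, put $\gamma_i=1/(2\kappa_i)$.
\end{definition}

\begin{proposition}\label{exponents}
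The numbers $u$ and $\lambda$ are well defined and continuous in $\theta$, and $u<\lambda$. We have $1/2\leq\kappa_i<1$, and $\kappa_i\to1$ as $\alpha\to1$, uniformly in $(\delta_1,\delta_2)$. If $\delta_2=0$, then $u=v=b$ and $\cosh\lambda=(1+\alpha)/(2\alpha)$. In that case $\kappa_1>1/2$ if and only if $\alpha^3+\alpha^2>1$.
\end{proposition}

\noindent{\bf Proof.} The function $\psi(s)-s$ is non-positive on $[0,b]$ and increases from $0$ to $\infty$ on $[b,a)$. This determines $u$. The function
$$\psi(s)+\psi(-s)=-\log\{1-2\alpha(1+\alpha)(\cosh s-1)\}$$
increases from $0$ to $\infty$ on $[0,a)$, and its value at $u$ is less than $\psi(u)+\psi(v)$. This determines $\lambda>u$. Since $u+v\geq b$, we have $\cosh\lambda-1\geq(1-\alpha)/4$, so $b/\lambda\to0$ as $\alpha\to1$. If $\delta_2=0$, then $u+v=2b$, which gives the formula for $\lambda$. The condition $\lambda>2b$ then reads $\alpha^2+\alpha^{-2}<1+\alpha^{-1}$, that is, $(1-\alpha)(\alpha^3+\alpha^2-1)>0$. $\square$\\

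The rates that we shall prove optimal for $\delta_1$ and $\delta_2$ are
\begin{equation}\label{rate}
r_{n,i}(\theta)=R_n(\delta_i,\gamma_i(\theta)),\qquad R_n(\delta,\gamma)=n^{-1/2}\max\{\delta,\ n^{-1/(2\gamma)}\}^{1-\gamma}.
\end{equation}
Thus $r_{n,i}=n^{-\kappa_i}$ for $\delta_i\leq n^{-\kappa_i}$, while $r_{n,i}$ has order $n^{-1/2}$ for fixed $\delta_i>0$. Differentiating $\log R_n$ in $\gamma$ gives
\begin{equation}\label{cont}
R_n(\delta,\gamma)\leq n^{2|\gamma-\gamma'|}R_n(\delta,\gamma'),\qquad \delta\in[0,1],\quad \gamma,\gamma'\in[1/2,1].
\end{equation}

We write $\TV$ for total variation and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. We use the following standard facts \citep[Chapter 2]{tsy09}: $\TV\leq H$; $H^2$ is bounded by the Kullback--Leibler and $\chi^2$ divergences; $H^2$ is subadditive over products; and neither distance increases when a map is applied to the data. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Neighbourhoods are relative to $\Theta$, and compact subsets of $\Theta$ may contain points with $\delta_i=0$.

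We shall also need an {\it enlarged model}. In it, (\ref{rec}) is started from independent $\Geo(\mu_1)$ and $\Geo(\mu_2)$ variables, and the Bernoulli means $d_1,d_2\in[0,1]$ are not tied to $(\alpha,\mu_1,\mu_2)$.

\begin{proposition}\label{regular}
In the enlarged model, keep $d_1,d_2$ fixed and move $(\alpha,\mu_1,\mu_2)$ by $\Delta$ within a compact subset of $(0,1)\times(0,\infty)^2$. The law of the first $n$ observations moves by at most $C\sqrt n\,|\Delta|$ in Hellinger distance.
\end{proposition}

\noindent{\bf Proof.} Reveal all the Bernoulli and geometric variables that generate the sample. Their expected number is $O(n)$, and each contributes at most $C|\Delta|^2$ to the Kullback--Leibler divergence. The chain rule gives the result. $\square$

\begin{remark}
Changing $\alpha$ with $\delta_1,\delta_2$ fixed changes each $\mu_i$ by an amount of the same order. Hence, at every point of $\Theta$, none of $\alpha$, $\mu_1$, $\mu_2$ can be estimated with error $o(n^{-1/2})$ locally uniformly.
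\end{remark}

\section{Jumps and lower bounds}\label{jumps}

This section is devoted to the following bound.

\begin{proposition}\label{lower}
Let $K\subset\Theta$ be compact, $\eps>0$ and $i\in\{1,2\}$. Then $\TV(P^{(n)}_\theta,P^{(n)}_{\theta'})\to0$, uniformly over $\theta\in K$ and over $\theta'\in\Theta$ that differ from $\theta$ only in $\delta_i$, by at most $n^{-\eps}r_{n,i}(\theta)$.
\end{proposition}

By symmetry we take $i=1$. The idea is that a jump caused by a shock of $X$ can be imitated without that shock. The two populations first grow together, which is invisible in $Z$. They then separate by $y$, and their common excess dies out. We show that this costs about $e^{-\lambda y}$ in probability. To deal with dependence, we split the process into independent pieces, each containing one shock and the immigrants needed to imitate it.

Fix an integer $L\geq1$. Put $m_0=(1-\delta_2)\mu_2$ and $m_j=\mu_2\{1-\delta_2(L-j)/L^2\}$ for $1\leq j\leq L$. Let $\omega_j$ be the law that equals $\Geo(m_j)$ with probability $1-m_{j-1}/m_j$ and is zero otherwise. Its generating function is $[1+m_{j-1}(1-s)]/[1+m_j(1-s)]$. The product of these functions telescopes, so we may write $\zeta'_t=\sum_{j=1}^L\zeta'_{t,j}$ with independent $\zeta'_{t,j}\sim\omega_j$.

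{\it Piece} $s$ consists of the families of $\xi_{s-L}$ and $\zeta_s$ in $X$, and the families of $\xi'_{s-L}$ and $\zeta'_{s-j,j}$, $1\leq j\leq L$, in $Y$. Every immigrant belongs to exactly one piece, and the pieces are independent copies of each other up to a time shift. Let $A_t$ and $A'_t$, $t\geq-L$, be the two population sizes in piece $0$. Given $\zeta_0=y$, let $\Pi_y$ be the law of the pair of paths $(A,A')$ and $M_y$ the law of $A-A'$. These laws are discrete, since the families die out, and they do not involve $\delta_1$. When $\delta_1=\delta$, the law of $A-A'$ is
$$Q_\delta=\sum_{y\geq0}w_\delta(y)M_y,\qquad w_\delta(y)=(1-\delta)1\{y=0\}+\delta(1-q)q^y,\qquad q=\frac{\alpha}{1-\delta}.$$

The shocks $\zeta_s$ with $s\leq-n$ have descendants at time $1$ with probability at most $C\alpha^n$, and those with $s>n$ do not affect the sample. Once they are deleted, the sample is a function of the difference paths of the pieces $-n<s\leq n$ and of independent variables whose law is free of $\delta_1$. For $\theta,\theta'$ differing only in $\delta_1$, we therefore have
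\begin{equation}\label{tensor}
\TV(P^{(n)}_\theta,P^{(n)}_{\theta'})\leq\TV(Q_{\delta_1}^{\otimes2n},Q_{\delta'_1}^{\otimes2n})+C\alpha^n,
\end{equation}
with $C$ independent of $L$.

We now describe the common excess. For $y\geq1$, put $\bar y=y/\{\psi'(\lambda)-\psi'(-\lambda)\}$ and $\rho=\psi'(u)\geq1/\alpha$, and define
$$g_{-j}=\lceil\rho^{1-j}\bar y\rceil\ \ (1\leq j\leq L),\qquad g_0=\lceil\psi'(-\lambda)\bar y\rceil,\qquad g_{t+1}=\lfloor\alpha g_t\rfloor\ \ (t\geq0).$$
An integer sequence $h$ is {\it admissible} if $g_t\leq h_t\leq g_t+\sqrt{g_t}$ for all $t\geq-L$.

\begin{proposition}\label{imitate}
For every $y\geq1$ and every admissible $h$ there is a number $\pi(h)$ such that
\begin{equation}\label{shift}
\Pi_0(A+h,A'+h)\geq\pi(h)\,\Pi_y(A,A')
\end{equation}
for all pairs of paths, and
\begin{equation}\label{cost}
\pi(h)\geq c_L\exp\{-\lambda y-C(\alpha^L+\delta_2/L)y\}\prod_{t:\,g_t>0}(Cg_t)^{-1}.
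\end{equation}
Here $C$ depends only on $\theta$, the constant $c_L>0$ depends only on $\theta$ and $L$, and $c_L=1$ if $\delta_2=0$.
\end{proposition}

\noindent{\bf Proof.} Write $p(m,j)=P(\alpha\ast m=j)$. The branching property and the form of $\omega_j$ give
\begin{equation}\label{super}
p(m+m',j+j')\geq p(m,j)p(m',j'),\qquad \omega_j(i+i')\geq\omega_j(i)\omega_j(i').
\end{equation}
For $-L<t<0$, let $i_t=(h_t-\lfloor\psi'(v)h_{t-1}\rfloor)^+$ if $\delta_2>0$, and $i_t=0$ otherwise. This is the part of the excess in $A'$ supplied by immigration. Define $\pi(h)$ as the product of the factors
\begin{equation}\label{factors}
\begin{array}{ll}
e^{-2ah_{-L}},& t=-L,\\
p(h_{t-1},h_t)\,p(h_{t-1},h_t-i_t)\,\omega_{-t}(i_t),\quad& -L<t<0,\\
p(h_{-1},h_0+y)\,p(h_{-1},h_0),& t=0,\\
p(h_{t-1},h_t)^2,& t>0.
\end{array}
\end{equation}
Both probabilities in (\ref{shift}) are products of initial and transition probabilities, which we compare one time at a time. At time $-L$ we use $P(\xi_t=j+j')=e^{-aj'}P(\xi_t=j)$, and at later times we use (\ref{super}). In particular, at time $0$,
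$$p(A_{-1}+h_{-1},A_0+h_0)\geq p(A_{-1},A_0-y)\,p(h_{-1},h_0+y).$$
This proves (\ref{shift}).

Exponential tilting gives $p(m,j)=e^{m\psi(s)-sj}p_s(m,j)$, where $p_s(m,\cdot)$ is the law of a sum of $m$ independent $\Geo(\psi'(s))$ variables. For $m\geq1$, $j\geq0$, fixed $D$ and $s$ in a compact subset of $(-\infty,a)$, Stirling's formula yields
\begin{equation}\label{local}
p_s(m,j)\leq Cm^{-1/2},\qquad\mbox{and}\qquad p_s(m,j)\geq cm^{-1/2}\ \mbox{ if }|j-m\psi'(s)|\leq D\sqrt m.
\end{equation}
By the choice of $g$ and $i_t$, the lower bound applies to the two factors $p$ in (\ref{factors}) with tilts $(u,v)$ for $-L<t<0$, tilts $(\lambda,-\lambda)$ for $t=0$, and tilts $(0,0)$ for $t>0$. The square roots produce the product in (\ref{cost}).

If $\delta_2=0$, the factors $\omega_{-t}(i_t)$ equal one. Otherwise $\log(1+1/m_j)\leq v+C\delta_2/L$ for $j\geq1$, and $\sum i_t\leq C(y+L)$. The product of these factors is then at least $c_L\exp\{-v\sum i_t-C\delta_2y/L\}$. By (\ref{ulambda}), the remaining exponent at a time $-L<t<0$ is
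$$h_{t-1}\{\psi(u)+\psi(v)\}-uh_t-v(h_t-i_t)-vi_t=(u+v)(h_{t-1}-h_t),$$
and at time $0$ it is $(u+v)h_{-1}-\lambda y$. The sum telescopes to
\begin{equation}\label{telescope}
(u+v)h_{-L}-\lambda y.
\end{equation}
Since $h_{-L}\leq C(1+\alpha^Ly)$, we obtain (\ref{cost}). $\square$\\

\noindent{\bf Proof of Proposition \ref{lower}.} By compactness it is enough to work near a fixed $\theta_0\in\Theta$. Let $b$ and $\lambda$ refer to $\theta_0$. Choose $\gamma\in(1/2,\gamma_1(\theta_0))$ within $\eps/8$ of $\gamma_1(\theta_0)$. Since $\gamma<\lambda/\{2(\lambda-b)\}$, there is $\lambda'>\lambda$ with
\begin{equation}\label{summable}
(\gamma-1/2)\lambda'<\gamma b.
\end{equation}

Take $h=g$ and fix $L$ so large that $C(\alpha^L+\delta_2/L)<(\lambda'-\lambda)/2$ in (\ref{cost}) at $\theta_0$. The product in (\ref{cost}) is $\exp\{-O(\log^2(2y))\}$. Now keep the sequences $g_t$ and $i_t$ built at $\theta_0$ and let $\theta$ vary. Inequality (\ref{shift}) remains true with the factors (\ref{factors}) evaluated at $\theta$. As $\sum g_t=O(y)$, the value of $\log\pi(g)$ changes by $O(|\theta-\theta_0|y)$. This includes the case where $\delta_2=0$ at $\theta_0$, because then every $i_t$ is zero. The map $(A,A')\mapsto(A+g,A'+g)$ is injective and preserves $A-A'$. Summing (\ref{shift}), we get
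\begin{equation}\label{dominate}
M_y\leq Ce^{\lambda'y}M_0,\qquad y\geq0,
\end{equation}
uniformly in a neighbourhood of $\theta_0$.

Thus $Q_\delta\geq c\,\delta q^yM_y$ and also $Q_\delta\geq cM_0\geq ce^{-\lambda'y}M_y$. The geometric mean of these bounds, with weights $2-2\gamma$ and $2\gamma-1$, gives for $\delta>0$
$$\|M_y/\sqrt{Q_\delta}\|_2\leq\sup(M_y/Q_\delta)^{1/2}\leq C(\delta q^y)^{\gamma-1}e^{(\gamma-1/2)\lambda'y}.$$
Since $|\partial_\delta w_\delta(y)|\leq C(1+y)q^y$, it follows that
$$\|\partial_\delta\sqrt{Q_\delta}\|_2\leq C\delta^{\gamma-1}\sum_{y\geq0}(1+y)q^{\gamma y}e^{(\gamma-1/2)\lambda'y}.$$
If $\delta_1=0$ at $\theta_0$, then $q$ is close to $e^{-b}$ and the series is uniformly bounded, by (\ref{summable}). If $\delta_1>0$ at $\theta_0$, the same calculation with $1$ in place of $\gamma$ bounds the derivative by a constant. In both cases, integration gives
\begin{equation}\label{hell}
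H(Q_\delta,Q_{\delta'})\leq C|\delta^\gamma-\delta'^\gamma|\leq C\min\{\delta^{\gamma-1}|\delta-\delta'|,\ |\delta-\delta'|^\gamma\}.
\end{equation}

Shrink the neighbourhood so that $|\gamma_1(\theta)-\gamma|\leq\eps/4$ on it. By (\ref{cont}) we have $|\delta_1-\delta'_1|\leq n^{-\eps/2}R_n(\delta_1,\gamma)$. Use the first term of the minimum if $\delta_1\geq n^{-1/(2\gamma)}$, and the second otherwise. This gives $\sqrt n\,H(Q_{\delta_1},Q_{\delta'_1})\leq Cn^{-\eps/4}$, and (\ref{tensor}) completes the proof. $\square$

\section{Estimation and inference}\label{estimation}

We apply the minimum Hellinger distance method of \citet{beran77} to blocks of slowly growing length. Its rate will be read from a Hellinger modulus of continuity, in the spirit of \citet{dl91}.

Put $\ell=\log\log n$ and $k_n=\lceil\ell\rceil$. Let $\widehat P_n$ be the empirical law of the $n-k_n$ overlapping blocks of length $k_n+1$, and define
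$$D_n(\theta)=H(\widehat P_n,P_\theta^{(k_n+1)}),\qquad \mathcal C_n=\{\theta\in\Theta:\ D_n(\theta)\leq n^{-1/2}e^{\ell^3}\}.$$
Let $\widehat\theta$ minimize $D_n$ over $\Theta$ to within $1/n$.

\begin{proposition}\label{upper}
Let $K\subset\Theta$ be compact and $\eps>0$. With $P_\theta$-probability tending to one uniformly in $\theta\in K$, the set $\mathcal C_n$ contains $\theta$ and $\widehat\theta$, and every $\theta'\in\mathcal C_n$ satisfies
$$|\theta'-\theta|\leq n^{\eps-1/2}\qquad\mbox{and}\qquad|\delta'_i-\delta_i|\leq n^\eps r_{n,i}(\theta),\quad i=1,2.$$
\end{proposition}

The proof rests on two separation inequalities for $H_k(\theta,\theta')=H(P^{(k+1)}_\theta,P^{(k+1)}_{\theta'})$, which is non-decreasing in $k$.

\begin{proposition}\label{separate} The following statements hold.\\
(i) For compact $K\subset\Theta$, we have $|\theta-\theta'|\leq CH_1(\theta,\theta')$ for all $\theta\in K$ and $\theta'\in\Theta$.\\
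(ii) If $\gamma_1(\theta_0)<\gamma\leq1$, there is an integer $k$ such that, for all $\theta,\theta'$ near $\theta_0$,
\begin{equation}\label{modulus}
|\delta_1-\delta'_1|\leq C\max(\delta_1,\delta'_1)^{1-\gamma}H_k(\theta,\theta').
\end{equation}
\end{proposition}

\noindent{\bf Proof.} (i) As $\Theta$ is bounded, we may assume that $H_1$ is small. The parameter is a smooth function of
$$P(Z_0=0)=(1+\mu_1+\mu_2)^{-1},\qquad E(Z_0)=\mu,$$
$$E(Z_0Z_1)=\mu^2+\alpha\{\mu_1(1+\mu_1)+\mu_2(1+\mu_2)\}.$$
The first quantity shows that $\mu'_1+\mu'_2$ is bounded, so fourth moments are bounded under both laws. By the Cauchy--Schwarz inequality, $|E_P\phi-E_Q\phi|\leq H(P,Q)\{2E_P\phi^2+2E_Q\phi^2\}^{1/2}$. Hence each of the three quantities changes by at most $CH_1$.

(ii) By (i) we may assume that $\delta_1=0$ at $\theta_0$. Let $a,b,u,v,\lambda,\psi$ refer to $\theta_0$. We have $\lambda>2b$ and $1-\gamma_1=(\lambda/2-b)/(\lambda-b)$. Choose $0<\beta<b<\beta'$ and $u<\lambda'<\lambda$ such that
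\begin{equation}\label{choice}
(\lambda'/2-\beta')/(\lambda'-\beta)>1-\gamma.
\end{equation}

We first build a linear filter whose tail is light in the absence of shocks of $X$. Put $u_0=\lambda'$ and $v_0=-\lambda'$. For $t<0$ and a number $v'$, put
$$v_t=v',\qquad u_t=\psi(u_{t+1})+\psi(v_{t+1})-v'.$$
Suppose first that $v'=v$. Then $u_{-1}<u$ by (\ref{ulambda}). For $t<0$, as long as $u_t\geq b$, the decrements
$$u_t-u_{t-1}=\{\psi(u)-u\}-\{\psi(u_t)-u_t\}$$
are positive and grow as $t$ decreases. So there is $k\geq1$ with $u_{-k}<b$ and $u_t<u$ for $-k\leq t<0$. By continuity these inequalities also hold for some $v'<v$, which we now fix. Define
$$T=\sum_{t=-k}^0f_tZ_t,\qquad f_0=1,\qquad \lambda'f_t=u_t-\psi(u_{t+1})=\psi(v_{t+1})-v_t\quad(t<0).$$

Let $\mathbf B$ collect the variables $B_t,B'_t$ with $-k<t\leq0$. Successive conditioning gives
$$E\Big[\exp\Big(\sum_{t=-k}^0s_tX_t\Big)\,\Big|\,\mathbf B\Big]=E(e^{z_{-k}X_{-k}})\prod_{t=-k+1}^0E(e^{z_t(\xi_t+B_tG_t)}\,|\,B_t),$$
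where $z_0=s_0$ and $z_t=s_t+\psi(z_{t+1})$. The same formula holds for $Y$. The moment generating functions of $\Geo(\alpha)$, $\Geo(\mu_1)$ and $\Geo(\mu_2)$ are finite below $a$, $b$ and $v$, respectively. We use the formula in three cases.
\begin{itemize}
\item For $Y$ with $s_t=-\lambda'f_t$, we get $z_t=v_t<v$. The expectation is finite for every $\mathbf B$, and by Jensen's inequality it stays finite with $\beta$ in place of $\lambda'$.
\item For $X$ with $s_t=\lambda'f_t$, we get $z_t=u_t<a$ and $z_{-k}<b$. The expectation is finite if every $B_t$ is zero.
\item For $X$ with $s_t=\beta f_t$, convexity of $\psi$ and induction give $z_t\leq(\beta/\lambda')u_t\leq\beta<b$. The expectation is finite for every $\mathbf B$.
\end{itemize}
The conditions for finiteness are strict, so these expectations are uniformly bounded near $\theta_0$. For $x\geq0$ we obtain
\begin{equation}\label{tails}
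\begin{array}{ll}
P(T\geq x\,|\,\mathbf B)\leq Ce^{-\lambda'x}&\mbox{if every $B_t$ is zero},\\
P(T\geq x\,|\,\mathbf B)\leq Ce^{-\beta x}&\mbox{for every }\mathbf B,\\
P(T\geq x\,|\,\mathbf B)\geq ce^{-\beta'x}&\mbox{if }B_0=1.
\end{array}
\end{equation}
For the last line, require that $G_0\geq x$ and that the initial populations and all other immigrant numbers vanish.

Let $\bar\delta=\max(\delta_1,\delta'_1)$, which we may assume positive, and take $x=\log(1/\bar\delta)/(\lambda'-\beta)$. Then $\bar\delta e^{-\beta x}=e^{-\lambda'x}$, and $x$ is large if the neighbourhood is small. Let $F(d_1,d_2)$ be the probability of $\{T\geq x\}$ in the enlarged model, with $(\alpha,\mu_1,\mu_2)$ taken from $\theta$. For $d_1\leq\bar\delta$, (\ref{tails}) gives $F\leq Ce^{-\lambda'x}$. The same bound holds conditionally on $B_t=0$, or on either value of $B'_t$, for any one $t$. Now
$$\partial_{d_1}F=\sum_t\{P(T\geq x\,|\,B_t=1)-P(T\geq x\,|\,B_t=0)\},$$
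and similarly for $d_2$. Since $\beta'<\lambda'$, it follows that
$$\partial_{d_1}F\geq ce^{-\beta'x},\qquad|\partial_{d_2}F|\leq Ce^{-\lambda'x}.$$

By Proposition \ref{regular} and (i), the block law defining $F(\delta'_1,\delta'_2)$ is within $CH_k$ of $P^{(k+1)}_{\theta'}$, and so within $CH_k$ of $P^{(k+1)}_\theta$. Therefore $|F(\delta_1,\delta_2)-F(\delta'_1,\delta'_2)|\leq Ce^{-\lambda'x/2}H_k$. Using (i) once more,
$$ce^{-\beta'x}|\delta_1-\delta'_1|\leq Ce^{-\lambda'x/2}H_k+Ce^{-\lambda'x}|\delta_2-\delta'_2|\leq Ce^{-\lambda'x/2}H_k.$$
Our choice of $x$ and (\ref{choice}) give (\ref{modulus}). $\square$\\

\noindent{\bf Proof of Proposition \ref{upper}.} Consider two windows of observations separated by $j$ time steps, and delete the descendants of the individuals present at the end of the first. This makes the second window independent of the first, and changes it with probability at most $(\mu_1+\mu_2)\alpha^j$. Indicators of events in the two windows thus have covariance at most $C\alpha^j$.

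Let $\mathcal E$ be an event involving at most $\log n$ consecutive observations, and let $\widehat P(\mathcal E)$ be its relative frequency in the sample. Bounding the first $C\log n$ covariances by $P(\mathcal E)$, we get, uniformly on $K$,
\begin{equation}\label{variance}
\Var\widehat P(\mathcal E)\leq Cn^{-1}(\log n)P(\mathcal E)+n^{-4}.
\end{equation}

A block leaves the cube $[-C\log n,C\log n]^{k_n+1}$ with probability at most $1/n$, and this cube has $e^{O(\ell^2)}$ integer points. A point $z$ with $P(z)\geq n^{-2}$ contributes at most $\Var\widehat P(z)/P(z)\leq Cn^{-1}\log n$ to $E\{D_n(\theta)^2\}$. Any point contributes at most $2P(z)$. Hence $E\{D_n(\theta)^2\}\leq n^{-1}e^{C\ell^2}$. By Markov's inequality, $\theta$ and $\widehat\theta$ belong to $\mathcal C_n$ with probability tending to one.

On this event every $\theta'\in\mathcal C_n$ has $H_{k_n}(\theta,\theta')\leq2n^{-1/2}e^{\ell^3}$, so Proposition \ref{separate}(i) gives the first bound. For the second, we take $i=1$ and work near a point $\theta_0\in K$. Inequality (\ref{modulus}) holds there for some $\gamma$ within $\eps/8$ of $\gamma_1(\theta_0)$; if $\gamma_1(\theta_0)=1$, take $\gamma=1$ and use (i). For large $n$, the error $\Delta=|\delta'_1-\delta_1|$ thus satisfies
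$$\Delta\leq Ce^{\ell^3}n^{-1/2}(\delta_1+\Delta)^{1-\gamma}.$$
Treating $\Delta\leq\delta_1$ and $\Delta>\delta_1$ separately gives $\Delta\leq Ce^{2\ell^3}R_n(\delta_1,\gamma)$. We conclude by (\ref{cont}) and compactness. $\square$\\

At a point with $\delta_1=\delta_2=0$ we have $u=b$, so the construction above works with $k=1$. Skewness changes this: no fixed block length gives (\ref{modulus}) for all $\gamma>\gamma_1$.

\begin{proposition}\label{blocks}
Let $\theta=(\alpha,0,\delta_2)$ with $\delta_2>0$ and $\kappa_1(\theta)>1/2$. For every $k\geq1$ there is $\gamma>\gamma_1(\theta)$ such that $H_k(\theta,(\alpha,\delta,\delta_2))=O(\delta^\gamma)$ as $\delta\to0$.
\end{proposition}

\noindent{\bf Proof.} The change in the initial geometric law of $X$ costs $O(\delta)$. The shocks inside the block add independent families, and adding the same independent term to two variables cannot increase $H$. By the triangle inequality it suffices to treat one shock.

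Label time so that this shock occurs at $0$ and the block starts at $-L$, where $1\leq L\leq k$. Repeat the proof of Proposition \ref{imitate} with $(A,A')=(X,Y)$ on the block and $h=g$. The shocks of $Y$ are now left unsplit, and apart from the additions $i_t$ no immigrant number of $Y$ and no $\xi_t$ is changed. The initial laws are stationary, so the first factor in (\ref{factors}) becomes $e^{-(b+v)g_{-L}}$. By (\ref{telescope}),
$$\pi(g)\geq\exp\{-\lambda y+(u-b)g_{-L}-o(y)\}.$$
Here $u>b$ because $v<b$, and $g_{-L}\geq cy$. Thus (\ref{dominate}) holds with some $\lambda'<\lambda$. Then (\ref{summable}), and with it (\ref{hell}), holds for some $\gamma\in(\gamma_1,1)$. $\square$

\begin{remark}\label{nginar}
If the NGINAR(1) process $X$ is observed directly, Propositions \ref{lower} and \ref{upper} hold for $(\alpha,\delta_1)$ with $\lambda$ replaced by $a$. For the lower bound, let piece $s$ be the family of $\xi_s+\zeta_s$, so that $M_y\leq e^{ay}M_0$. For the upper bound, take $k=1$ and $T=X_0-\psi(\lambda')X_{-1}/\lambda'$ with $\lambda'<a$, so that $u_{-1}=0$. The other steps are unchanged. The exponent is $\max\{1/2,1-b/a\}$. It exceeds $1/2$ exactly when $\alpha^2+\alpha>1$, that is, above the reciprocal of the golden ratio.
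\end{remark}

\section{Second-order issues}\label{secondorder}

We now show that the factor $n^{-\eps}$ in Proposition \ref{lower} cannot be replaced by a power of $\log n$. To imitate a shock exactly, the two populations must agree at each of about $\log\log n$ steps while they grow, and a test can exploit this.

\begin{proposition}\label{second}
Fix $\alpha\in(0,1)$ with $\alpha^3+\alpha^2>1$, and let $\lambda=\arccosh\{(1+\alpha)/(2\alpha)\}$ and $\kappa=1-b/\lambda$. For a real number $\tau$, put
$$\theta_0=(\alpha,0,0),\qquad\theta_n=(\alpha,\delta,0),\qquad\delta=n^{-\kappa}\exp\{-\tau(\log\log n)^2\}.$$
Then $\TV(P^{(n)}_{\theta_0},P^{(n)}_{\theta_n})$ tends to $1$ if $\tau<1/(4\lambda)$ and to $0$ if $\tau>1/(4\lambda)$.
\end{proposition}

\noindent{\bf Proof.} For a constant $\sigma>0$ to be chosen, put $x=(\log n-\sigma\ell^2)/\lambda$. Then
\begin{equation}\label{count}
n\delta\alpha^x=\exp\{(b\sigma/\lambda-\tau)\ell^2\},
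\end{equation}
and $q^y/\alpha^y\to1$ uniformly for $0\leq y\leq x+1$. Put $N_t=\alpha^t\log n$ and $J=\lfloor(\ell-6\log\ell)/b\rfloor$, so that $N_J\geq\ell^6$ and
\begin{equation}\label{product}
\prod_{t=1}^JN_t^{1/2}=\exp\{(1+o(1))\ell^2/(4b)\}.
\end{equation}

By Chernoff's bound, $\alpha\ast m$ differs from $\alpha m$ by more than $m/\ell$ with probability at most $2e^{-cm/\ell^2}$. Consider a population of size between two fixed multiples of $\log n$ at time $0$, with or without the immigrants $\xi_t$. Since $J=O(\ell)$, it stays between two fixed multiples of $N_t$ for $0\leq t\leq J$, except with probability at most $e^{-\ell^3}$. We call such a path {\it regular}.

{\it The case $\tau<1/(4\lambda)$.} Choose $\sigma<1/(4b)$ with $b\sigma/\lambda>\tau$. We reject $\theta_0$ if a translate of the event
$$\mathcal E=\{Z_{-J-1}=\cdots=Z_{-1}=0,\ Z_0\geq x\}$$
occurs in the sample. Under $\theta_n$, this event occurs if both populations stay empty and a single shock of size at least $x$ then arrives. Thus $P_{\theta_n}(\mathcal E)\geq c^J\delta\alpha^x\geq n^{-1}e^{c\ell^2}$. By (\ref{variance}) and Chebyshev's inequality, the power tends to one.

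Under $\theta_0$ the chains $X$ and $Y$ are reversible, as is known \citep[see][]{bouzar23}. Indeed,
$$P(X_0=i,X_1=j)=(1-\alpha)\binom{i+j}{i}\frac{\alpha^{i+j}}{(1+\alpha)^{i+j+1}}$$
is symmetric. Put $\varphi(m)=P(Z_1=\cdots=Z_J=0\,|\,X_0=Y_0=m)$. Then
$$P_{\theta_0}(\mathcal E)=\sum_{m\geq0}(1-\alpha)^2\alpha^{2m}\varphi(m)\,P(Z_0\geq x\,|\,X_{-1}=Y_{-1}=m).$$
For $0<s<a$, the last probability is at most $\exp[-sx+(m+1)\{\psi(s)+\psi(-s)\}]$.

Fix a large $D$. The terms with $m>Dx$ sum to $O(\alpha^{2Dx})$. Those with $m<x/D$ sum to $O(e^{-sx+Cx/D})$, for a fixed $s\in(\lambda,a)$. Both sums are $O(e^{-(\lambda+c)x})$. For the remaining $O(x)$ terms we take $s=\lambda$, which bounds each by $Ce^{-\lambda x}\varphi(m)$. By (\ref{local}), the probability that $Y$ copies a given regular path of $X$ is at most $\prod_{t=1}^JCN_t^{-1/2}$. Hence (\ref{product}) gives $\varphi(m)\leq\exp\{-(1+o(1))\ell^2/(4b)\}$ in this range. The level of the test is at most
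$$nP_{\theta_0}(\mathcal E)\leq\exp\{(\sigma-1/(4b)+o(1))\ell^2\}\longrightarrow0.$$

{\it The case $\tau>1/(4\lambda)$.} Choose $\sigma>1/(4b)$ with $b\sigma/\lambda<\tau$, and use the pieces of Section \ref{jumps} with $L=\lceil\ell/b\rceil$. For $1\leq y\leq x$ we have $\alpha^Ly\leq C$, and only $O(\ell)$ of the $g_t$ are positive. Proposition \ref{imitate} therefore gives
\begin{equation}\label{crude}
M_y\leq e^{\lambda y+C\ell^2}M_0.
\end{equation}
We sharpen this uniformly for $x/2\leq y\leq x$. In that range $g$ decays geometrically at rate $\alpha$ on both sides of time $0$, so
$$\sum_{t:\,g_t>0}\log g_t=(1+o(1))\ell^2/b.$$

Call $(A,A')$ {\it good} if $A$ is regular on $[0,J]$ and $A'_t\leq\ell^4$ for all $t$. Since $\psi(b)=b$, the exponential of $b$ times the size of a family is a martingale. By the maximal inequality, the families of $\xi_{-L}$ and $\xi'_{-L}$ ever exceed $\ell^4$ with probability at most $Ce^{-b\ell^4}$. Thus the pairs that are not good have $\Pi_y$-probability at most $2e^{-\ell^3}$. Let $M^\ast_y$ be the part of $M_y$ carried by good pairs. We make three observations.
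\begin{itemize}
\item By (\ref{cost}), every admissible $h$ has $\pi(h)\geq\exp\{-\lambda y-(1+o(1))\ell^2/b\}$. The number of admissible sequences is at least $\prod_{g_t>0}\sqrt{g_t}=\exp\{(1+o(1))\ell^2/(2b)\}$.
\item For a good pair and $1\leq t\leq J$,
$$\frac{p(A_{t-1}+h_{t-1},A_t+h_t)}{p(A_{t-1},A_t)\,p(h_{t-1},h_t)}\geq cN_t^{1/2}.$$
Indeed, $A_{t-1},A_t,h_{t-1},h_t$ all have order $N_t$, and the ratio is unchanged when $p$ is replaced by $p_s$. Choose $s$ with $\psi'(s)=(A_t+h_t)/(A_{t-1}+h_{t-1})$ and apply (\ref{local}). By (\ref{product}), the right side of (\ref{shift}) gains a factor $\exp\{(1+o(1))\ell^2/(4b)\}$.
\item A given pair $(A+h,A'+h)$ arises from at most $(\ell^4+1)^{O(\ell)}=e^{o(\ell^2)}$ choices of a good pair and an admissible $h$. This is because $h_t$ must lie within $\ell^4$ of $A'_t+h_t$, and $h$ determines the preimage.
\end{itemize}
Summing the improved form of (\ref{shift}) over admissible $h$ and over good pairs with a given difference, we find
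$$M^\ast_y\leq\exp\{\lambda y+(1+o(1))\ell^2/(4b)\}M_0.$$
For the remainder, (\ref{crude}) gives $\|(M_y-M^\ast_y)/\sqrt{M_0}\|_2^2\leq2e^{\lambda y+C\ell^2-\ell^3}$. Therefore, for large $n$,
\begin{equation}\label{fine}
\|M_y/\sqrt{M_0}\|_2\leq e^{(\lambda y+\sigma\ell^2)/2},\qquad x/2\leq y\leq x.
\end{equation}

Let $\widetilde Q=M_0+\sum_{1\leq y\leq x}w_\delta(y)(M_y-M_0)$ be the law obtained by deleting shocks larger than $x$. Then $2n\TV(Q_\delta,\widetilde Q)\leq Cn\delta\alpha^x$. Recall that $\lambda>2b$. Bounding $H^2$ by $\chi^2$, and using (\ref{crude}) for $y<x/2$ and (\ref{fine}) otherwise, we get
$$\sqrt n\,H(\widetilde Q,M_0)\leq\sqrt n\sum_{1\leq y\leq x}w_\delta(y)\|M_y/\sqrt{M_0}\|_2\leq C\sqrt n\,\delta\alpha^xe^{(\lambda x+\sigma\ell^2)/2}=Cn\delta\alpha^x.$$
By (\ref{count}) both bounds tend to zero, and (\ref{tensor}) finishes the proof. $\square$

\section{Application}\label{application}

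We return to the mean $\mu=\mu(\theta)$ and to the hypothesis $\mu_1=\mu_2$. The moment estimator of $\mu$ in \citet{bb13}, on which their test is based, equals the sample mean. The autocorrelations are $\alpha^j$, so its variance is asymptotic to $n^{-1}\Var(Z_0)(1+\alpha)/(1-\alpha)$ at every point of $\Theta$. (The covariance matrix printed in that preprint is free of $\alpha$, and so misses this effect of serial dependence.) The optimal rate is instead
$$r_n(\theta)=\max\{r_{n,1}(\theta),r_{n,2}(\theta)\}.$$

\begin{proposition}\label{mean}
Let $K\subset\Theta$ be compact and $\eps>0$. The following statements hold uniformly in $\theta\in K$.\\
(i) $P_\theta\{|\mu(\widehat\theta)-\mu(\theta)|>n^\eps r_n(\theta)\}\to0$.\\
(ii) Every estimator $\widetilde\mu$ satisfies
$$\sup_{\theta'\in\Theta:\,|\theta'-\theta|\leq r_n(\theta)}P_{\theta'}\{|\widetilde\mu-\mu(\theta')|>n^{-\eps}r_n(\theta)\}\geq1/2-o(1).$$
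(iii) Reject symmetry when $\mathcal C_n$ contains no point with $\delta_1=\delta_2$. The rejection probability tends to $0$ if $\mu(\theta)=0$, and to $1$ if $|\mu(\theta)|>n^\eps r_n(\theta)$.\\
(iv) If $|\mu(\theta)|\leq n^{-\eps}r_n(\theta)$, there is a symmetric $\theta'$ with $\TV(P^{(n)}_\theta,P^{(n)}_{\theta'})\to0$.
\end{proposition}

\noindent{\bf Proof.} We have $\mu=\mu_1\mu_2(\delta_1-\delta_2)/\alpha$. For $\theta'$ close to $\theta\in K$, this gives
$$|\mu(\theta')-\mu(\theta)|\leq C\{|\delta'_1-\delta_1|+|\delta'_2-\delta_2|+(\delta_1+\delta_2)|\theta'-\theta|\}.$$
Also $n^{-1/2}\delta_i\leq r_{n,i}$. On the event of Proposition \ref{upper}, applied with $\eps/2$, every $\theta'\in\mathcal C_n$ therefore has $|\mu(\theta')-\mu(\theta)|\leq n^\eps r_n(\theta)$ for large $n$. This proves (i) and (iii).

Now choose $i$ with $r_{n,i}=r_n$. For (ii), increase $\delta_i$ by $n^{-\eps/2}r_n$. For large $n$ the mean moves by more than $2n^{-\eps}r_n$, while the total variation tends to zero by Proposition \ref{lower}. The two error probabilities thus sum to at least $1-o(1)$. For (iv), replace $\delta_i$ by the other slack parameter. This is a change of at most $Cn^{-\eps}r_{n,i}$, and Proposition \ref{lower} applies again. $\square$\\

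By Proposition \ref{exponents}, a fixed $\theta$ has $r_n(\theta)=o(n^{-1/2})$ exactly when $\delta_1=\delta_2=0$ and $\alpha^3+\alpha^2>1$. Writing $\kappa$ for the exponent at such a point, (\ref{rate}) and (\ref{cont}) give
$$r_n(\theta')\leq n^{-1+1/(4\kappa)+o(1)}$$
throughout any $O(n^{-1/2})$-neighbourhood of it. At a skew boundary point the mean has exponent $1/2$, but the vanishing slack parameter may still be estimated faster. Table \ref{tab} gives some values.

\begin{table}[!htbp]
\centering
\caption{Optimal exponent $\kappa_1$ for $\delta_1$ at the boundary $\mu_1=\alpha/(1-\alpha)$, from (\ref{ulambda}) and Remark \ref{nginar}. The first row is also the exponent for the mean.}\label{tab}
\begin{tabular}{lcccc}
\hline
&$\alpha=0.8$&$\alpha=0.9$&$\alpha=0.95$&$\alpha=0.99$\\ \hline
$\mu_2=\mu_1$&0.55&0.68&0.78&0.90\\
$\mu_2=2\mu_1$&0.52&0.66&0.76&0.89\\
Limit as $\mu_2\to\infty$&0.50&0.56&0.69&0.86\\
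$X$ observed directly&0.72&0.86&0.93&0.99\\ \hline
\end{tabular}
\end{table}

For example, near $\alpha=0.9$ and $\mu_1=\mu_2=9$, the estimator $\mu(\widehat\theta)$ improves on the sample mean by a power of $n$. At that point its error is at most $n^{-\kappa+\eps}$ with probability tending to one, where $\kappa\approx0.68$, and no estimator has a larger exponent in the local minimax sense.

\begin{thebibliography}{99}

\bibitem[Barreto-Souza and Bourguignon(2013)]{bb13} Barreto-Souza, W., Bourguignon, M. (2013). A skew true INAR(1) process with application. arXiv:1306.0156.

\bibitem[Battey et al.(2024)]{bmx24} Battey, H., McCullagh, P., Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162, revised 2026.

\bibitem[Beran(1977)]{beran77} Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. {\it Annals of Statistics} 5, 445--463.

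\bibitem[Bouzar(2023)]{bouzar23} Bouzar, N. (2023). On the novel geometric and negative binomial INAR(1) processes. arXiv:2309.02664.

\bibitem[Cai et al.(2007)]{cjl07} Cai, T.T., Jin, J., Low, M.G. (2007). Estimation and confidence sets for sparse normal mixtures. {\it Annals of Statistics} 35, 2421--2449.

\bibitem[Cai and Wu(2014)]{cw14} Cai, T.T., Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Transactions on Information Theory} 60, 2217--2232.

\bibitem[Djordjevi\'c(2017)]{djor17} Djordjevi\'c, M.S. (2017). An extension on INAR models with discrete Laplace marginal distributions. {\it Communications in Statistics -- Theory and Methods} 46, 5896--5913.

\bibitem[Donoho and Jin(2004)]{dj04} Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Annals of Statistics} 32, 962--994.

\bibitem[Donoho and Liu(1991)]{dl91} Donoho, D., Liu, R.C. (1991). Geometrizing rates of convergence, II. {\it Annals of Statistics} 19, 633--667.

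\bibitem[Drost et al.(2009)]{drost09} Drost, F.C., van den Akker, R., Werker, B.J.M. (2009). The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. {\it Bernoulli} 15, 297--324.

\bibitem[Freeland(2010)]{free10} Freeland, R.K. (2010). True integer value time series. {\it AStA Advances in Statistical Analysis} 94, 217--229.

\bibitem[Hall and Jin(2010)]{hj10} Hall, P., Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Annals of Statistics} 38, 1686--1732.

\bibitem[Ingster(1997)]{ing97} Ingster, Yu.I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Mathematical Methods of Statistics} 6, 47--69.

\bibitem[Kotekal(2021)]{kot21} Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

\bibitem[Li et al.(2009)]{lcm09} Li, P., Chen, J., Marriott, P. (2009). Non-finite Fisher information and homogeneity: an EM approach. {\it Biometrika} 96, 411--426.

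\bibitem[Nasti\'c et al.(2016)]{nastic16} Nasti\'c, A.S., Risti\'c, M.M., Djordjevi\'c, M.S. (2016). An INAR model with discrete Laplace marginal distributions. {\it Brazilian Journal of Probability and Statistics} 30, 107--126.

\bibitem[Pirkovi\'c et al.(2023)]{pirk23} Pirkovi\'c, B.A., Risti\'c, M.M., Nasti\'c, A.S. (2023). Random environment integer-valued autoregressive process with discrete Laplace marginal distributions. {\it REVSTAT} 21, 469--490.

\bibitem[Risti\'c et al.(2009)]{ristic09} Risti\'c, M.M., Bakouch, H.S., Nasti\'c, A.S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. {\it Journal of Statistical Planning and Inference} 139, 2218--2226.

\bibitem[Tsybakov(2009)]{tsy09} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer, New York.

\end{thebibliography}

\end{document}
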